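# When Does Group Invariant Learning Survive Unseen Label–Group Pairs? An Exact Criterion for Generic Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Group invariant learning removes spurious correlations by splitting the data with a reference model and balancing labels across groups. Its existing guarantee needs every label to occur in every group. We determine when the invariant predictor can be recovered if some label–group pairs never occur.

We assume that the spurious feature acts through finitely many groups, that the invariant logits are a generic smooth function on a compact $d$-dimensional manifold without boundary, and that every group covers this manifold. The mixing of features into inputs is arbitrary, and conditional independence is not required. With $K$ labels, the invariant predictor is identifiable up to a label prior if and only if, for every partition of the groups into $t\ge2$ blocks, the numbers of labels seen by the blocks sum to more than $K+(d+1)(t-1)$. Necessity in the equality case also uses nuisance variation in the input.

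When this criterion holds and the label weights of the groups are generic, no reference model or group annotation is needed. One objective learns the groups and the predictor together. For bounded models, its error on unseen pairs is at most a small power of its training suboptimality. In contrast, label balancing with the usual invariance constraint gives every unseen pair probability zero.

## 1 Introduction

A classifier that has seen cows only on grass may fail on a cow on a beach [1, 2]. Invariant learning addresses this failure by comparing environments [2]. When environments are not annotated, *group invariant learning* (group-IL) infers them from a reference model that captures the spurious correlation [3].

Chen, Xiong, Ma and Lan [4] asked when group-IL succeeds. They gave two necessary criteria, falsity exposure and label balance. Their method, SCILL, stratifies the data by the reference model and reweights the labels in each stratum. Its guarantee rests on three assumptions:

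1. an ideal reference model is available;
2. invariant and spurious features are independent given the label;
3. every label has positive probability in every stratum.

The third assumption appears only in their proofs, but it excludes the motivating example. If there are no cows on beaches, no weight can put them there. This is also the case in which an invariance penalty is indispensable, since with all three assumptions reweighting alone removes the correlation.

In this paper we study the *table* that records which labels occur in which groups, and we allow it to have empty cells. The difficulty is that groups occupy disjoint parts of the input space. Under arbitrary mixing, a predictor can behave differently on each part, and the training loss says nothing about a label in a group where it is absent.

We show that the outcome is decided by one number $\sigma$, computed from the table, and by the dimension $d$ of the label-relevant invariant feature. Our contributions, all for generic mechanisms in the model of Section 3, are as follows.

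- We prove that, for a table with an empty cell, the invariant predictor is identifiable exactly when $\sigma>d+1$. Otherwise it is not identifiable even with annotated groups (Theorems 4.2 and 4.3).
- We give an objective that recovers the predictor whenever it is identifiable from such a table. For generic weights it needs none of the three assumptions above. For bounded models we prove a stability bound and a finite-sample bound (Theorem 5.1 and Corollary 5.2).
- We find the smallest tables that suffice. With $m\ge3$ groups and $K\ge m+d$ labels, the minimum is $K+(d+1)(m-1)+1$ of the $Km$ cells (Section 6).

## 2 Related works

**Group invariant learning.** The closest work is [4], whose formulation we extend. Lin et al. [5] show that invariant features cannot in general be learned without environments or side information. In our model that obstruction persists for complete tables. Empty cells can remove it, because the spurious feature may exclude a label while the invariant mechanism may not. Rosenfeld et al. [6] show that IRM can fail for nonlinear predictors that behave differently away from the training data.

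**Unseen combinations.** Compositional risk minimization [7] characterizes extrapolation to unseen combinations of annotated attributes. It assumes additive energies with full support, so every input can occur in every group. For two attributes, a connected table then suffices. Here, as in [4], the group is a function of the input, and connectivity is not enough. Shrestha and Fu [8] identify a translation between two domains by matching several conditional distributions that are present in both. Our criterion covers every pattern of shared labels, including patterns where no two groups share more than one.

**Completion and rigidity.** Pimentel-Alarcón et al. [9] characterize the coordinate projections that determine a generic subspace. Ongie et al. [10] treat varieties by tensor lifting. In our problem the competitor is an arbitrary measurable function, each projection has an unknown offset, and the groups are hidden.

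We borrow several tools. The quantity $\sigma$ is the weak partition-connectivity of a hypergraph [11]. The converse uses Whiteley's theorem on scene analysis [12], and a parity argument modelled on Hendrickson's [13]. Polynomial perturbations and covering arguments follow Sauer, Yorke and Casdagli [14]. Our penalty is the relaxed Wasserstein distance of Wu et al. [15], and group-dependent logit offsets appear in product-of-experts debiasing [16].

## 3 Formalization of group invariant learning with empty cells

Let $X$ take values in a standard Borel space, and let $Y\in[K]$ with $K\ge2$. Let $M$ be a compact smooth submanifold of a Euclidean space, without boundary and of dimension $d\ge1$. The input determines an invariant feature $S=S(X)\in M$ and a group $G=G(X)\in[m]$, where $m\ge2$. Both maps are unknown and only assumed measurable.

**(A1) Invariant mechanism.** There are a smooth *mechanism* $\ell:M\to\mathbb R^K$ and *weights* $a_{gy}\ge0$ such that
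$$p_y(X):=\mathbb P(Y=y\mid X)=\frac{a_{Gy}\,e^{\ell_y(S)}}{\sum_{y'}a_{Gy'}\,e^{\ell_{y'}(S)}}.$$

**(A2) Overlap.** Every group has positive probability. In each group, $S$ has a density on $M$ that is bounded above and away from zero.

**(A3) Nuisance variation.** The input determines a uniform variable $W\in[0,1]$ independent of $(S,G)$.

Assumption A3 is used only in negative results.

Assumption A1 describes a population in which $Y$ depends on $X$ only through $S$, and from which training examples are selected with probability proportional to $a_{GY}$. Selection of this kind is considered in [17]. The features $S$ and $G$ may be dependent in the population.

The model covers the setting of [4], where $X_{inv}\perp X_{sp}\mid Y$, provided $\mathbb P(Y\mid X_{sp})$ takes finitely many values and $\mathbb P(Y\mid X_{inv})=\operatorname{softmax}\ell(S)$. In that case $G$ indexes those values and $a_{gy}=\mathbb P(y\mid g)/\mathbb P(y)$. Thus $d$ counts only the dimensions of $X_{inv}$ that matter for the label.

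The *table* is the list of label sets $N_g=\{y:a_{gy}>0\}$. These sets are nonempty, and we assume that they cover $[K]$. The cell $(g,y)$ is *empty* if $y\notin N_g$. The table is *complete* if it has no empty cell.

Write $\bar v$ for the projection of $v\in\mathbb R^K$ onto $H=\{v:\sum_y v_y=0\}$. The *invariant predictor* is $u^*(X)=\bar\ell(S)$. It can be determined only up to a constant vector, because the weights can absorb one. This constant is the label prior.

**Definition 3.1.** A *model* $(\hat G,\hat a,u)$ consists of:

- a finite measurable grouping $\hat G(X)$ whose groups have positive probability;
- nonnegative weights $\hat a$ with nonzero rows;
- a bounded measurable map $u$ from inputs to $H$.

It predicts $\hat p_y(X)\propto\hat a_{\hat G y}e^{u_y(X)}$. Let $\nu_h$ be the law of $u(X)$ given $\hat G=h$. The model is an *explanation* if $\hat p=p$ almost surely and, for some $\Gamma<\infty$, we have $\nu_h\le\Gamma\nu_{h'}$ for all $h,h'$.

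The invariant predictor is *identifiable* if $u-u^*$ is almost surely constant for every explanation. It is *identifiable given the groups* if this holds for every explanation with $\hat G=G$.

The triple $(G,a,u^*)$ is an explanation. Competing explanations need not be smooth or low-dimensional.

**Genericity.** Fix a table and any smooth $\ell^0$. Let $\Omega$ be the space of $\mathbb R^K$-valued polynomials of degree at most $D$ in the ambient coordinates, for a fixed $D\ge m^2K$. A statement holds for a *generic mechanism* if it holds for $\ell=\ell^0+\omega$ for Lebesgue-almost every $\omega\in\Omega$. Our exceptional sets do not depend on the law of $X$, the maps $S,G$, or the weights. *Generic weights* means that the positive weights lie outside a Lebesgue-null set.

## 4 The label linkage criterion

### 4.1 The criterion

For a set $B$ of groups, let $N(B)=\bigcup_{g\in B}N_g$. For a partition $\mathcal P$ of the groups, put
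$$c(\mathcal P)=\sum_{B\in\mathcal P}|N(B)|-K,\qquad \sigma=\min_{|\mathcal P|\ge2}\frac{c(\mathcal P)}{|\mathcal P|-1}.$$
A label seen in $j$ blocks contributes $j-1$ to $c(\mathcal P)$. We call $\sigma$ the *linkage* of the table.

**Criterion 4.1 (Label linkage).** $\sigma>d+1$.

The intuition is a count. A competing logit vector must look like a true one on the labels of each group. Each block of groups may account for it with its own point of $M$ and its own softmax normalizer, which gives $d+1$ unknowns per block. Each repeated label imposes one equation. The criterion says that every way of disagreeing is overdetermined.

**Theorem 4.2.** *Assume A1–A3, a generic mechanism and generic weights.*

1. *The invariant predictor is identifiable if and only if the table has an empty cell and $\sigma>d+1$.*
2. *It is identifiable given the groups if and only if the table is complete or $\sigma>d+1$.*

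So once a cell is empty, annotating the groups does not change which problems can be solved.

### 4.2 Failure of the criterion

The competitors behind the negative direction use the true groups and the true weights.

**Theorem 4.3.** *Assume A1, A2, a generic mechanism and a table with an empty cell.*

*(a) If $\sigma<d+1$, there are a feature $S'(X)\in M$ and a smooth mechanism $\ell'$ such that $(S',G,\ell',a)$ satisfies A1 and A2 for the same training distribution, and $\bar\ell'(S')-u^*$ is not almost surely constant.*

*(b) If $\sigma=d+1$ and A3 holds, there is an explanation $(G,a,u')$ such that $u'-u^*$ is not almost surely constant.*

A learner receives the same data in both worlds, so it is wrong in at least one. These competitors need not satisfy conditional independence exactly. Imposing it changes the threshold by at most a factor of two.

**Proposition 4.4.** *Assume A1–A3, a generic mechanism, $S\perp G\mid Y$, and a table with an empty cell and $0<\sigma\le(d+2)/2$. Then there is an explanation $(G,a,u')$ with $u'(X)\perp G\mid Y$ such that $u'-u^*$ is not almost surely constant.*

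### 4.3 Analysis of label balancing

SCILL minimizes a reweighted risk under the environment invariance constraint (EIC). This constraint requires the law of $Y$ given the prediction to be the same in all groups where that prediction occurs.

**Proposition 4.5.** *Reweight the nonempty cells by any positive weights, and use the true groups. Every minimizer of the reweighted cross-entropy subject to EIC, over all measurable predictors, almost surely gives label $y$ probability zero on group $g$ whenever $(g,y)$ is empty.*

Even ideal groups therefore fail on every unseen pair. A different objective is needed.

## 5 MOIL: a new method

### 5.1 Training with masked logits and an overlap penalty

*Masked overlap-invariant learning* (MOIL) lets the weights $\hat a$ account for missing labels, so that $u$ does not have to. It then asks the logits to have comparable laws in all learned groups. For $\Gamma\ge1$, define
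$$\operatorname{pen}_\Gamma=\sum_{h,h'}\min\{W_1(\nu_h,\nu):\ \nu\text{ is a probability measure and }\nu\le\Gamma\nu_{h'}\},$$
where $W_1$ is the Wasserstein distance. The objective is
$$\min_{\hat G,\hat a,u}\ \mathbb E\,\mathrm{loss}(\hat p(X),Y)+\lambda\operatorname{pen}_\Gamma,\qquad\lambda>0,\tag{1}$$
with cross-entropy or squared loss. At test time only $u$ is used. The method is not told $M$, $d$, the table or the groups.

### 5.2 Guarantee

Let $\mathcal M_L$ be the class of models with $|u|\le L$, with positive weights in $[1/L,L]$, and with every learned group of probability at least $1/L$.

**Theorem 5.1.** *Assume A1, A2, a generic mechanism, generic weights, and a table with an empty cell and $\sigma>d+1$. Put $\gamma=(2m^4K^4+1)^{-m}$. For all $L,\Gamma\ge1$ there is $C<\infty$ such that every model in $\mathcal M_L$ satisfies*
$$\min_{\alpha\in H}\mathbb E\,|u(X)-u^*(X)-\alpha|\ \le\ C\big(\mathbb E\|\hat p(X)-p(X)\|_1+\operatorname{pen}_\Gamma\big)^{\gamma}.$$
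*The constant may depend on the true model. The weights may be arbitrary if no two groups have the same label set, or if $\hat G=G$.*

For large $L$ and $\Gamma$, the true model lies in $\mathcal M_L$ and has zero penalty. Every minimizer of (1) over $\mathcal M_L$ then equals $u^*$ up to a constant, for every $\lambda>0$. Under either loss, the first term on the right is at most a constant times the square root of the excess risk.

The left side includes the logits of absent labels. The bound therefore transfers to any test distribution whose inputs have bounded density relative to the training inputs. This includes every cell, empty or not, of the population before selection,
$$\mathbb Q(dx,y)\propto \frac{e^{\ell_y(S(x))}}{\sum_{y'}a_{G(x)y'}e^{\ell_{y'}(S(x))}}\,\mathbb P(dx).$$

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, let $\mathcal F\subset\mathcal M_L$ be finite and contain a model with $\hat p=p$ and $\operatorname{pen}_\Gamma=0$. Minimize the empirical version of (1) with squared loss over $\mathcal F$, using $n$ independent samples. With probability at least $1-\eta$,*
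$$\min_\alpha\mathbb E|u-u^*-\alpha|\le C\Big(n^{-1/(K+1)}+\sqrt{\log(2|\mathcal F|/\eta)/n}\Big)^{\gamma/2},$$
*where $C$ does not depend on $n$, $\eta$ or $\mathcal F$.*

## 6 Examples

**Fewest cells.** The partition into single groups shows that the criterion needs at least $K+(d+1)(m-1)+1$ nonempty cells. This number suffices when $m\ge3$ and $K\ge m+d$.

Let $d$ labels occur in every group. Arrange the groups in a ring, and give each adjacent pair one more label. Put each remaining label in a single group. A partition into $t\ge2$ blocks cuts at least $t$ ring edges, so $c(\mathcal P)\ge d(t-1)+t>(d+1)(t-1)$. Thus all but $m+d$ labels can be confined to one group each, and their logits are still recovered in all groups.

**Fewest labels per group.** Separating one group from the rest gives $\sigma\le|N_g|$, so each group needs at least $d+2$ labels. This is attained for every $K\ge d+3$.

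Take $m=K$ and $N_g=\{g,\dots,g+d+1\}$ modulo $K$. Then $|N(B)|\ge\min(K,|B|+d+1)$. If no block sees all labels, $c(\mathcal P)\ge t(d+1)$. Otherwise $c(\mathcal P)\ge(t-1)(d+2)$.

**No two groups can be aligned on their own.** Give each pair of groups its own label. A partition into $t$ blocks cuts at least $(t-1)(m-t/2)$ pairs, and so $\sigma=m/2$. The criterion holds exactly when $m\ge2d+3$, although any two groups share only one label.

**Binary labels.** A binary table with an empty cell has $\sigma\le1$. In our model, recovery from such a table is impossible for a generic mechanism.

## 7 Discussions

The main restriction is that the invariant feature must have low dimension relative to the number of labels per group. Theorem 4.2 shows that this cannot be avoided in our model.

Two assumptions take the place of the reference model: the spurious weights have exact zeros, and the invariant logits are finite. Finiteness means that inputs resembling an unseen pair do occur in training, under other labels. The constant in Theorem 5.1 can be very large when the classes are nearly separable.

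The exponent $\gamma$ is very small, and we have not optimized it. We make no claim about solving (1) efficiently, and we report no experiments.

Two thresholds remain open. Under exact conditional independence, we locate the threshold only between $(d+2)/2$ and $d+1$. At $\sigma=d+1$, our competitor adds a second sheet to the latent manifold, so a learner that knows $M$ might do better there.

## 8 Conclusion

Label balancing cannot handle a label that is absent from a group. For generic mechanisms on a compact $d$-dimensional manifold without boundary, the label linkage criterion says exactly when the invariant predictor can still be recovered. When it holds and the weights are generic, an overlap penalty recovers the predictor without a reference model.

## A Proofs

**Notations.** Consider a table with $r\le m$ rows and set $E$ of nonempty cells. View it as a bipartite graph on rows and labels. If $\sigma>0$, this graph is connected.

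An array in $\mathbb R^E$ is *additive* if it has the form $\alpha_y+\beta_j$. For a connected table, these arrays form a space of dimension $K+r-1$. Let $\Pi$ be the orthogonal projection onto its orthogonal complement, and define
$$F(s_1,\dots,s_r)=\Pi\big(\ell_y(s_j)\big)_{(j,y)\in E}.$$
The map $F$ is Lipschitz and vanishes when all the points coincide.

For a partition $\mathcal P$ of the rows into $t$ blocks, define $F_{\mathcal P}$ on $M^t$ by giving all rows of a block the same point. Let $V_{\mathcal P}$ be the space of arrays whose entries depend only on the label and the block. Then $F_{\mathcal P}$ takes values in $\Pi V_{\mathcal P}$. Write $q(\mathcal P)=\dim\Pi V_{\mathcal P}$.

We use the interpolation polynomials
$$\prod_{z'\ne z}\frac{\langle x-z',z-z'\rangle}{|z-z'|^2}.$$
They let us prescribe the values of $\omega\in\Omega$ at any $N\le D$ points of $M$. If the points are pairwise at distance at least $\delta\le1$, then $|\omega|$ is at most $C\delta^{-N}$ times the largest prescribed value. Multiplying their squares by affine functions lets us prescribe values and gradients at any $m$ distinct points.

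In particular, for distinct points $s$, the affine map $\omega\mapsto F_{\mathcal P}(s)$ is onto $\Pi V_{\mathcal P}$. Constants $C$ may change from line to line.

### A.1 Lemmas

**Lemma A.1.** *Every partition $\mathcal P$ has a refinement $\mathcal Q$ with $q(\mathcal P)\ge c(\mathcal Q)-|\mathcal Q|+1$.*

*Proof.* Split each block into classes of rows that are connected through shared labels within that block. Call the result $\mathcal Q$. Classes in the same block have disjoint label sets, so $\dim V_{\mathcal P}=K+c(\mathcal P)=K+c(\mathcal Q)$.

If $\alpha_y+\beta_j$ lies in $V_{\mathcal P}$, then $\beta$ is constant on each class. Hence the kernel of $\Pi$ on $V_{\mathcal P}$ has dimension at most $K+|\mathcal Q|-1$. Subtracting gives the claim. ∎

The next lemma is the core of the positive result. It is uniform in the vector $v$, which is what allows the weights to be learned.

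**Lemma A.2.** *Suppose a table with $2\le r\le m$ rows has $\sigma>d+1$. For a generic mechanism and every $\Lambda<\infty$, there is $C$ with the following property. Let $\mu$ be a measure on $M^r$ of mass at most one, whose $r$ marginals are at most $\Lambda\operatorname{vol}$. Then, for every $v\in\mathbb R^E$,*
$$\int\operatorname{diam}\{s_1,\dots,s_r\}\,d\mu\le C\Big(\int|F(s)-v|\,d\mu\Big)^\gamma.$$

*Proof.* Put $\kappa=2m^4K^4$. Fix a partition $\mathcal P$ into $t\ge2$ blocks. Write $q=q(\mathcal P)$ and $k=q+1$. Lemma A.1 and the criterion give
$$q\ge d(t-1)+1.\tag{2}$$
Also $q\le(r-1)(K-1)$. Hence $k\le mK$, $kt\le D$ and $\kappa\ge ktq^2+k+1$.

*Step 1: few $k$-tuples share a value of $F_{\mathcal P}$.* For dyadic $\delta\le1/4$, let $Z_\delta(\omega)\subset M^k$ consist of the tuples $(s_1^1,\dots,s_1^k)$ that extend to $s^1,\dots,s^k\in M^t$ such that:

- all $kt$ points are pairwise at distance at least $\delta$;
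- $|F_{\mathcal P}(s^i)-F_{\mathcal P}(s^1)|\le2\delta^\kappa$ for all $i$.

This condition is closed jointly in $\omega$ and the tuple.

Fix a tuple, restrict $\omega$ to a bounded ball, and put $\tau=\delta^\kappa$. Move the other $k(t-1)$ points to a $\tau$-net of $M$. The points remain $\delta/2$-separated, and the differences remain at most $C\tau$. By (2), the number of net configurations is at most
$$C\tau^{-kd(t-1)}\le C\tau^{-k(q-1)}=C\tau^{1-q^2}.$$

For each separated configuration, consider the affine map
$$\omega\mapsto\big(F_{\mathcal P}(s^i)-F_{\mathcal P}(s^1)\big)_{2\le i\le k}.$$
It is onto a space of dimension $q^2$. By interpolation, its linear part has a right inverse of norm at most $C\delta^{-kt}$. So the $\omega$ in the ball that it sends to vectors of norm at most $C\tau$ have volume at most $C(\tau\delta^{-kt})^{q^2}$.

Summing over configurations, the $\omega$ for which our tuple lies in $Z_\delta(\omega)$ have volume at most $C\tau\delta^{-ktq^2}\le C\delta^{k+1}$. By Fubini's theorem, $\sum_\delta\delta^{-k}\operatorname{vol}Z_\delta(\omega)$ is integrable on the ball. Thus, for almost every $\omega$,
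$$\operatorname{vol}Z_\delta(\omega)\le C\delta^k\quad\text{for all dyadic }\delta\le1/4.\tag{3}$$
Fix an $\omega$ for which (3) holds for all partitions. It does not depend on $\mu$ or $v$.

*Step 2: separated approximate solutions have small mass.* For $s\in M^r$, let $\tilde s\in M^t$ list the points of the first row of each block. Let $\mathcal E_{\mathcal P,\delta}$ be the set where the points of $\tilde s$ are $\delta$-separated and $|F_{\mathcal P}(\tilde s)-v|\le\delta^\kappa$. Put $\pi=\mu(\mathcal E_{\mathcal P,\delta})$.

Consider $k$ elements of this set under $\mu^{\otimes k}$. If all their $kt$ representative points are $\delta$-separated, their first points lie in $Z_\delta$. By (3), this case has mass at most $C\delta^k$.

Otherwise, two different elements contain points within distance $\delta$. Integrating over one of these two elements first bounds the mass of this case by $C\delta^d\pi^{k-1}$. Therefore $\pi^k\le C\delta^k+C\delta\pi^{k-1}$, which gives
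$$\mu(\mathcal E_{\mathcal P,\delta})\le C\delta.\tag{4}$$

*Step 3: choosing a scale.* Let $\delta_0=\delta$ be small and dyadic, and put $\delta_{i+1}=\delta_i^{\kappa+1}$. For $s\in M^r$, join two rows when their points are at distance less than $\delta_i$. Let $\mathcal P_i$ be the partition into connected components.

Suppose $\operatorname{diam}s>r\delta$. Then $|\mathcal P_0|\ge2$. Each partition refines the previous one, so $\mathcal P_i=\mathcal P_{i+1}$ for some $i\le r-2$. The representatives of this partition are $\delta_i$-separated, and each point is within $r\delta_{i+1}$ of its representative.

If also $|F(s)-v|\le\delta_{r-1}$, then
$$|F_{\mathcal P_i}(\tilde s)-v|\le C\delta_{i+1}\le\delta_i^\kappa,$$
provided $\delta\le1/C$. So $s\in\mathcal E_{\mathcal P_i,\delta_i}$.

Put $\rho=\int|F-v|\,d\mu$. Summing (4) over partitions and scales, and applying Markov's inequality, gives
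$$\int\operatorname{diam}s\,d\mu\le C\big(\delta+\rho\,\delta^{-(\kappa+1)^{m-1}}\big).$$
For small $\rho>0$, choose $\delta$ within a factor two of $\rho^\gamma$, where $\gamma=(\kappa+1)^{-m}$. For $\rho=0$, let $\delta\to0$. For larger $\rho$, the claim follows because $M$ is bounded. ∎

### A.2 Proof for Theorem 5.1

*Reduced table.* Let $N^1,\dots,N^r$ be the distinct label sets. Since some cell is empty and every label occurs, $r\ge2$. Every partition of these sets induces a partition of the groups with the same value of $c$. So the reduced table also has linkage greater than $d+1$. We use $\Pi$, $F$ and Lemma A.2 for this table.

A group has *type* $j$ if its label set is $N^j$. A *selection* $\mathbf g=(g_1,\dots,g_r)$ picks one true group of each type. The condition we need on the weights is
$$\Pi\big(\log a_{g_jy}-\log a_{g'_jy}\big)_{j,y}\ne0\quad\text{whenever }\mathbf g\ne\mathbf g'.\tag{5}$$
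It is vacuous if the label sets are distinct.

It also holds for generic weights. Suppose $g_j\ne g'_j$, and take a label $y$ that row $j$ shares with another row. The edge $(j,y)$ lies on a cycle. Otherwise, deleting it would split the rows into two blocks sharing only $y$, giving linkage at most one. Additive arrays have alternating sum zero around this cycle. So failure of (5) imposes a nontrivial linear equation on $\log a$.

*Matching the supports.* Let $e(x)=\|\hat p(x)-p(x)\|_1$ and $\varepsilon=\mathbb Ee(X)+\operatorname{pen}_\Gamma$. The left side of the theorem is bounded, so we may assume that $\varepsilon$ is small.

The nonzero entries of $p$ and $\hat p$ are uniformly bounded below. Thus $e(x)\ge1/C$ if their supports differ. If the supports agree, then $|\log\hat p_y(x)-\log p_y(x)|\le Ce(x)$ on that support.

All true and learned groups have probability bounded below. Hence, for small $\varepsilon$, every learned group has one of the label sets $N^j$, and every type occurs among the learned groups.

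*Coupling.* Choose learned groups $h_1,\dots,h_r$ of types $1,\dots,r$, and an index $i$. Draw $X_i$ from $\mathbb P(\cdot\mid\hat G=h_i)$, and put $U=u(X_i)$.

For $j\ne i$, the penalty provides a variable $U_j$ with law at most $\Gamma\nu_{h_j}$ and $\mathbb E|U_j-U|\le\varepsilon$. Draw $X_j$ from the conditional law of $X$ given $\hat G=h_j$ and $u(X)=U_j$. Then, for every $j$,
$$\operatorname{law}(X_j)\le\Gamma\,\mathbb P(\cdot\mid\hat G=h_j)\le\Gamma L\,\mathbb P.\tag{6}$$
In particular, the variables $S_j=S(X_j)$ have bounded densities. Also, the variable
$$\xi=\sum_j\big(e(X_j)+|u(X_j)-U|\big)$$
satisfies $\mathbb E\xi\le C\varepsilon$.

Let $\mathcal E_{\mathbf g}$ be the event that $G(X_j)=g_j$ for all $j$. These events, over all selections, have total probability at least $1-C\varepsilon$. Define $\theta^{\mathbf g}_{jy}=\log a_{g_jy}-\log\hat a_{h_jy}$. On $\mathcal E_{\mathbf g}$, comparing the log-probabilities gives random normalizers $\beta_j$ such that
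$$|U_y-\ell_y(S_j)-\theta^{\mathbf g}_{jy}-\beta_j|\le C\xi\qquad(y\in N^j).\tag{7}$$

*The coupled points nearly coincide.* Applying $\Pi$ to (7) gives $|F(S_1,\dots,S_r)+\Pi\theta^{\mathbf g}|\le C\xi$. Apply Lemma A.2 to the law of $(S_j)_j$ restricted to each $\mathcal E_{\mathbf g}$. It follows that
$$\Delta:=\xi+\operatorname{diam}\{S_1,\dots,S_r\}\quad\text{satisfies}\quad\mathbb E\Delta\le C\varepsilon^\gamma.$$

*One selection dominates.* Since $F$ vanishes on the diagonal, $|\Pi\theta^{\mathbf g}|\le C\Delta$ on $\mathcal E_{\mathbf g}$. By (5), the vectors $\Pi\theta^{\mathbf g}$ are separated by a positive constant that does not depend on $\hat a$. All but at most one therefore have norm at least $1/C$, and their events have probability at most $C\varepsilon^\gamma$.

So a single selection $\mathbf g$ has probability at least $1-C\varepsilon^\gamma$. If $\hat G=G$, this is immediate and does not require (5).

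*Recovering the logits.* On $\mathcal E_{\mathbf g}$, (7) gives
$$(U-u^*(X_i))_y-\beta'_j=\theta^{\mathbf g}_{jy}+O(\Delta)$$
for suitable $\beta'_j$. The linear map $(\alpha,\beta)\mapsto(\alpha_y-\beta_j)$ is injective on $H\times\mathbb R^r$, because the table is connected. Applying a fixed left inverse gives a bounded, nonrandom $\alpha$ with $|U-u^*(X_i)-\alpha|\le C\Delta$ on this event. Consequently,
$$\mathbb E|u(X_j)-u^*(X_j)-\alpha|\le C\varepsilon^\gamma\quad\text{for every }j.\tag{8}$$

Any learned group can play the role of $h_i$. So each learned group $h$ has a vector $\alpha_h$ with
$$\mathbb E\big[\,|u-u^*-\alpha_h|\ \big|\ \hat G=h\big]\le C\varepsilon^\gamma.$$
If $h$ and $h'$ have different types, include both in one coupling. Then (6) and (8) show that $\alpha_h$ and $\alpha_{h'}$ are both within $C\varepsilon^\gamma$ of $\alpha$. If they have the same type, compare both with a group of another type. All the $\alpha_h$ thus agree up to $C\varepsilon^\gamma$, and averaging over $h$ proves the theorem. ∎

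### A.3 Proof for Corollary 5.2

Let $\zeta$ be the expression in parentheses. We may assume that it is small.

Each summand of the penalty is $1$-Lipschitz in $\nu_h$ for $W_1$. It is $\Gamma$-Lipschitz in $\nu_{h'}$: transport a feasible $\nu$ by the optimal kernel from $\nu_{h'}$ to its replacement.

On a bounded subset of $H$, a grid of side $b$ bounds the expected $W_1$ error of an empirical measure of $n'$ points by $C(b+\sqrt{b^{-(K-1)}/n'})$. Optimizing $b$ gives $C(n')^{-1/(K+1)}$.

Apply Hoeffding's inequality to the group counts and the losses, and McDiarmid's inequality to the $W_1$ errors. A union bound shows that, with probability at least $1-\eta$, the empirical and population objectives differ by at most $C\zeta$ throughout $\mathcal F$.

The minimizer then satisfies $\mathbb E|\hat p-p|^2+\lambda\operatorname{pen}_\Gamma\le C\zeta$. Theorem 5.1 applies with $\varepsilon\le C\sqrt\zeta$. ∎

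### A.4 Proof for Theorem 4.3

We use the following theorem of Whiteley [12]. Given a table with cell set $E$ and points $w_1,\dots,w_K\in\mathbb R^d$, its *lifting map* is
$$\big(\alpha,(v_b,\beta_b)_b\big)\longmapsto\big(\alpha_y-\langle w_y,v_b\rangle-\beta_b\big)_{(b,y)\in E}.$$

> For $w$ outside a proper algebraic subset, the lifting map is onto $\mathbb R^E$ if and only if every nonempty $I\subset E$, meeting $t(I)$ rows and $K(I)$ labels, satisfies $|I|\le K(I)+(d+1)(t(I)-1)$.

*Merging groups.* Choose a partition $\mathcal P$ with the fewest blocks $t\ge2$ subject to $c(\mathcal P)<(d+1)(t-1)$ in case (a), or $c(\mathcal P)=(d+1)(t-1)$ in case (b). Merge each block into one row with label set $N_b$. Write $b(g)$ for the block containing $g$.

For a set $J$ of rows, put $c_J=\sum_{b\in J}|N_b|-|\bigcup_{b\in J}N_b|$. Merging $J$ lowers $c$ by $c_J$ and lowers $t$ by $|J|-1$. Minimality therefore gives $c_J\le(d+1)(|J|-1)$ for every nonempty $J$.

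A set $I$ of cells meeting the rows $J$ has $|I|-K(I)\le c_J$. So the lifting map of the merged table is onto for generic $w$.

**Case (a).** We first find an empty cell $(b_0,y_0)$ of the merged table that can be added while keeping the lifting map onto.

If $K\ge d+1$, generic points $w_y$ affinely span $\mathbb R^d$. The lifting map of the complete table then has a kernel of dimension $d+1$, and hence rank $K+(d+1)(t-1)$. This exceeds the number $K+c(\mathcal P)$ of existing cells, so the required cell exists.

If $K\le d$, use instead the partition that separates a group with an empty cell from the rest. The complete two-row table satisfies Whiteley's count, so any empty cell can be added.

Fix $s^0\in M$ and a chart around it. For a generic mechanism, the points $w_y=\nabla\ell_y(s^0)$ avoid Whiteley's exceptional set. The kernel of the lifting map contains a vector with any prescribed common value of all the $(v_b,\beta_b)$. So the map stays onto after we impose $(v_1,\beta_1)=0$.

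Set $s_1=z$ and $\beta_1=0$, and consider the equations
$$\alpha_y-\ell_y(s_b)-\beta_b=\begin{cases}0,&y\in N_b,\\ \eta,&(b,y)=(b_0,y_0).\end{cases}\tag{9}$$
At $\eta=0$ they have the trivial solution $\alpha=\ell(z)$, $s_b=z$, $\beta_b=0$. At $z=s^0$, their derivative in the unknowns is the surjective map above. The implicit function theorem gives a smooth solution for $(z,\eta)$ near $(s^0,0)$, which is the trivial one when $\eta=0$.

Substitute $\eta=\eta_0\chi(z)$, where $\chi$ is a nonzero bump function supported near $s^0$ and $\eta_0>0$ is small. Extend by the trivial solution outside the support of $\chi$. The maps $\phi_b:z\mapsto s_b$ are $C^1$-close to the identity, so they are diffeomorphisms of $M$. Define
$$\ell'(z)=\alpha(z),\qquad S'=\phi_{b(G)}^{-1}(S).$$

By (9), $\ell'_y(S')-\ell_y(S)$ is the same for all $y\in N_G$. Thus A1 holds with the same weights. Assumption A2 is preserved by diffeomorphisms.

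In a group of block $b_0$, the $y_0$-coordinate of $\ell'(S')-\ell(S)$ exceeds the coordinates in $N_G$ by $\eta_0\chi(S')$. This is not almost surely constant, which proves (a).

**Case (b).** Since some cell is empty, $d+1=\sigma\le K-1$. The merged table is connected. Its map $F$ sends $M^t$ to a space of dimension $c(\mathcal P)-t+1=d(t-1)$.

Let $J_b$ be the Jacobian determinant of $F$ with respect to all the points except $s_b$. Suppose that, in charts, $\nabla\ell_y(s_b)=w_y$ for all $b$ and $y$, with $w$ generic. By Whiteley's theorem, $(v_b)_b\mapsto\Pi(\langle w_y,v_b\rangle)$ is onto. It vanishes when all the $v_b$ are equal. Hence
$$J_b\ne0\ \text{ for every }b\text{ at such gradients.}\tag{10}$$

We claim that almost every $(\omega,z)\in\Omega\times M$ has four properties:

1. $J_1\ne0$ at $(z,\dots,z)$.
2. Every other zero $s$ of $F$ with $s_1=z$ has pairwise distinct points.
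3. At each such zero, all the $J_b$ are nonzero.
4. $\bar\ell(z')\ne\bar\ell(z)$ for every $z'\ne z$.

Property 1 follows from (10), since for each $z$ the gradients are generic for almost every $\omega$.

For property 2, consider a pattern of coincidences, given by a partition $\mathcal R$ of the rows with $2\le|\mathcal R|<t$. Let $\mathcal Q$ be its refinement from Lemma A.1. We have $c(\mathcal Q)\ge(d+1)(|\mathcal Q|-1)$. By minimality of $t$, this is strict if $\mathcal Q=\mathcal R$. Whether or not $\mathcal Q=\mathcal R$, it follows that $q(\mathcal R)>d(|\mathcal R|-1)$.

The map $\omega\mapsto F_{\mathcal R}(s)$ is onto at distinct points. So the pairs $(\omega,s)$ with this pattern and $F=0$ form a manifold of dimension
$$\dim\Omega+d|\mathcal R|-q(\mathcal R)<\dim\Omega+d.$$
Its image under $(\omega,s)\mapsto(\omega,s_1)$ is null. Property 4 follows in the same way, because it involves $K-1>d$ independent equations and one additional point.

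For property 3, the pairs $(\omega,s)$ with distinct points and $F=0$ form a manifold $\mathcal V$ of dimension $\dim\Omega+d$. It is a bundle of affine spaces over the distinct tuples $s$.

On each fibre, $J_b$ is a polynomial in $\omega$. It is not identically zero, since we can prescribe the gradients in (10) without changing the values. Thus $\{J_b=0\}$ is null in $\mathcal V$. Its image in $\Omega\times M$, which has the same dimension, is also null. This proves the claim.

By Fubini's theorem, almost every $\omega$ admits a point $z$ with all four properties. Zero is then a regular value of
$$F(z,\cdot):M^{t-1}\to\mathbb R^{d(t-1)}.$$
The domain is compact without boundary. The map is not onto, so its degree modulo two is zero [18, §4]. It therefore has an even number of zeros. One is $(z,\dots,z)$, so there is another.

At this second zero, all the $J_b$ are nonzero. The implicit function theorem gives a small ball $O$ around $z$ and smooth embeddings $\phi_b$ of a neighbourhood of its closure into $M$, with $F(\phi_1,\dots,\phi_t)=0$. By properties 2 and 4, we may shrink $O$ so that $\bar\ell\circ\phi_1\ne\bar\ell\circ\phi_2$ throughout $O$.

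Since $F=0$ and the table is connected, there is a smooth bounded map $\alpha:O\to H$ such that $\alpha_y-\ell_y\circ\phi_b$ is the same for all $y\in N_b$. With $b=b(G)$, define
$$u'(X)=\begin{cases}\alpha(\phi_b^{-1}(S)),&S\in\phi_b(O)\text{ and }W\le1/2,\\ u^*(X),&\text{otherwise.}\end{cases}$$
The model $(G,a,u')$ reproduces $p$. In every group, the law of $u'$ is bounded above and below by constant multiples of the same measure, $\bar\ell_*\operatorname{vol}+\alpha_*(\operatorname{vol}|_O)$. So it is an explanation.

Finally, $u'=u^*$ when $W>1/2$. At every point of $O$, however, $\alpha$ differs from $\bar\ell\circ\phi_1$ or from $\bar\ell\circ\phi_2$. Hence $u'\ne u^*$ with positive probability, and the difference is not constant. ∎

### A.5 Proof for Theorem 4.2

Suppose that the table has an empty cell. If $\sigma>d+1$, every explanation lies in some $\mathcal M_L$ and has $\hat p=p$ and $\operatorname{pen}_\Gamma=0$ for some $\Gamma$. Theorem 5.1 gives identifiability. If $\sigma\le d+1$, Theorem 4.3 shows that identifiability fails even given the groups.

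Now suppose that the table is complete. The model with one group, unit weights and $u=\overline{\log p}$ is an explanation. It has $u-u^*=\overline{\log a_G}$, which is not constant for generic weights. So the predictor is not identifiable.

Any explanation with $\hat G=G$ has $u=u^*+\theta_G$ for some vectors $\theta_g\in H$. The supports $\bar\ell(M)+\theta_g$ of the laws $\nu_g$ must coincide. A nonempty compact set is not a nontrivial translate of itself, so all the $\theta_g$ are equal. The predictor is therefore identifiable given the groups. ∎

### A.6 Proof for Proposition 4.4

Let $\lambda_0\ge1$ be the smallest number of labels shared by the two sides of a bipartition of the groups. In a partition into $t$ blocks, a label seen in $j\ge2$ blocks contributes $j-1\ge j/2$ to $c$. Each block shares at least $\lambda_0$ labels with the rest. So $c\ge t\lambda_0/2$ and $\sigma>\lambda_0/2$, which gives $\lambda_0\le d+1$.

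There is thus a bipartition $(B_1,B_2)$ sharing at most $d+1$ labels in which one side misses a label. If $K>d+1$, take a minimizing bipartition. Otherwise, separate a group with an empty cell from the rest.

Subtract the logit of one shared label from all the logits. Let $T(s)$ be the vector of shared logits. The proof of Theorem 4.3, applied to the two-row table, gives open embeddings $\phi_1,\phi_2$ on a common domain with $T\circ\phi_1=T\circ\phi_2$ and $\ell\circ\phi_1\ne\ell\circ\phi_2$ everywhere. Hence $\ell$ is not almost everywhere a function of $T$.

By A1, the law of $S$ given $(Y,G)=(y,g)$ is proportional to $e^{\ell_y}\rho_g$, for a probability measure $\rho_g$ comparable to volume. Conditional independence and connectivity imply that all the $\rho_g$ equal one measure $\rho$.

Let $\tilde\rho$ be the law of a pair $(S_1,S_2)$ whose two members have law $\rho$, have the same value of $T$, and are independent given that value. Define $\ell'_y(s_1,s_2)=\ell_y(s_i)$ for $y\in N(B_i)$. The two definitions agree on shared labels, $\tilde\rho$-almost surely.

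On the groups in $B_i$, set $S_i=S$, and use $W$ to draw the other member from $\rho(\cdot\mid T=T(S))$. By A1 and A3, $W$ is independent of $(S,G,Y)$. Given $(Y,G)=(y,g)$, the pair therefore has law proportional to $e^{\ell'_y}\tilde\rho$, which does not depend on $g$. So $u'=\bar\ell'(S_1,S_2)$ gives an explanation with $u'\perp G\mid Y$.

If $u'-u^*$ were constant, each $\ell_y(S_1)-\ell_y(S_2)$ would be $\tilde\rho$-almost surely constant. By symmetry that constant would be zero. Then $\ell$ would be almost everywhere a function of $T$, a contradiction. ∎

### A.7 Proof for Proposition 4.5

Let $\tilde{\mathbb P}$ be the reweighted distribution, and let $f(X)=\tilde{\mathbb P}(Y=\cdot\mid X)$. Up to null sets, $f$ is the unique unconstrained minimizer of the reweighted cross-entropy.

Since $G$ is a function of $X$, the tower property gives $\tilde{\mathbb P}(Y=\cdot\mid f(X),G)=f(X)$. So $f$ satisfies EIC and is also the unique constrained minimizer. Reweighting leaves empty cells empty, so $f_y(X)=0$ whenever $y\notin N_G$. ∎
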